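# Tight Complexity of Finding Second-Order Stationary Points in High-Dimensional Non-convex Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For **EXTRA**, first-order stationarity comes with an explicit rate, while the guarantees at strict saddle points are asymptotic. We determine what a finite-time second-order guarantee must cost in high dimension. Agents on a connected graph $\mathcal G$ minimize a sum of smooth functions on $\mathbb R^n$. The gradient and Hessian Lipschitz constants add up to at most $L$ and $\rho$, and the initial gap is at most $\Delta$. The agents make at most $Q$ calls in total to exact oracles for values, gradients and Hessian-vector products. For small $\varepsilon$ and $n/Q\ge(L\Delta/\varepsilon^2)^4$, we show that: i) every randomized algorithm needs
$$\Omega\big(\operatorname{diam}(\mathcal G)\,\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}\log(n/Q)\big)$$
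communication rounds to find an $\varepsilon$-second-order stationary point, even with messages of unlimited size; and ii) a method using only gradients attains this bound, provided $Q$ suffices to run it and $n/Q$ is also polynomially large in the number of agents. For a single agent and $n\ge(L\Delta/\varepsilon^2)^8$, the randomized query complexity is $\Theta(\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}\log n)$. Hence the multiplicative logarithm of the dimension in saddle-escaping methods cannot be removed.

## I. Introduction

Consider $m$ agents, placed at the vertices of an undirected connected graph $\mathcal G(\mathcal V,\mathcal E)$, that cooperate to solve
$$\min_{x\in\mathbb R^n}f(x),\qquad f(x)\triangleq\sum_{i=1}^m f_i(x).\tag{1}$$
Agent $i$ can evaluate only its own smooth function $f_i$, and it talks only to its neighbors. When $f$ is non-convex, a small gradient does not distinguish a minimizer from a saddle point. One therefore asks for a point where the Hessian is also nearly positive semidefinite.

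A standard method for (1) is **EXTRA** [1]. With mixing matrices $W,V$ supported on the graph, agent $i$ sets $x_i^1=\sum_jW_{ij}x_j^0-\alpha\nabla f_i(x_i^0)$ and then iterates
$$x_i^{k+2}=x_i^{k+1}+\sum_jW_{ij}x_j^{k+1}-\sum_jV_{ij}x_j^k-\alpha\big[\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)\big].\tag{2}$$
Qin and Pu [2] give an $O(1/k)$ rate for the averaged squared gradient of (2). They also state that the same iteration, randomly initialized, approaches second-order stationary points, with no rate. Related asymptotic results hold for primal-dual methods [3] and gradient tracking [4], and polynomial bounds are known for stochastic or perturbed distributed methods [5], [6]. This raises a basic question: can any distributed method deliver second-order stationarity at the cost of first-order stationarity?

To our knowledge, this has been open even for one agent. With a Lipschitz Hessian, an $\varepsilon$-stationary point can be found with $O(\varepsilon^{-7/4})$ gradients in any dimension [7]. The corresponding second-order guarantees all carry logarithms of the dimension. The factor is $\log^4n$ for perturbed gradient descent [8] and $\log^6n$ for its accelerated version [9]. The best bounds have order $\varepsilon^{-7/4}\log n$ in high dimension [10], [11].

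Existing lower bounds treat the two factors separately. For first-order stationarity, Carmon, Duchi, Hinder and Sidford [12] prove $\Omega(\varepsilon^{-3/2})$ for randomized methods and $\Omega(\varepsilon^{-12/7})$ for deterministic gradient methods. Zhou [13] raises the latter to $\Omega(\varepsilon^{-7/4})$. Simchowitz, El Alaoui and Recht [14] show that a single eigenvector computation costs a factor $\log n$. These results leave open whether the logarithm can be paid once and shared among all the saddle points that a method meets. The network lower bounds in [15], [16], [17] concern convex problems or first-order stationarity, and they do not grow with $n$.

This paper shows that the network, accuracy and dimension factors multiply:

1. In Theorem 3.1, we prove a lower bound of order $\operatorname{diam}(\mathcal G)\,\varepsilon^{-7/4}\log(n/Q)$ on the number of rounds. It holds on every connected graph and for every randomized algorithm with $Q$ oracle calls, when $\varepsilon$ is small and $n/Q$ is polynomially large.
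2. In Theorem 3.2 and Corollaries 3.1 and 3.2, we match this bound up to an absolute constant in high dimension. This also determines the query complexity for a single agent.
3. In Corollary 3.3, we show that the first-order rate of **EXTRA** has no dimension-free second-order counterpart, whatever its parameters, initialization or injected noise.

The lower bound is the main contribution. It uses several known ideas: gated chains [12], chains made of blocks [13], splitting a chain between distant agents [15], [16], and reducing adaptive algorithms to Krylov spaces by a random rotation [18], [19]. The new ingredient is a saddle point whose escape direction is hidden in an orthogonal twist around a long cycle. Finding that direction takes logarithmically many trips around the cycle. The cycle closes only after the previous saddle has been escaped, so the searches cannot overlap.

Section II gives the assumptions and supporting results. Section III states the main results, and Section IV proves them. Section V gives examples.

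### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $\lambda_{\min}$ denotes the smallest eigenvalue. Logarithms are natural. The distance between two sets of agents is the length of a shortest path joining them. All constants, including those in $O$, $\Omega$ and $\Theta$ in Sections III–V, are absolute.

## II. Assumptions and Supporting Results

### A. Definitions and Assumptions

Fix $L,\rho,\Delta,\varepsilon>0$.

**Assumption 2.1 (Lipschitz continuity).** Each $f_i$ is $C^2$, with an $L_i$-Lipschitz gradient and a $\rho_i$-Lipschitz Hessian. Moreover, $\sum_iL_i\le L$ and $\sum_i\rho_i\le\rho$.

**Assumption 2.2 (Coercivity and initial gap).** Each $f_i$ has compact sublevel sets, and $f(0)-\inf f\le\Delta$.

**Assumption 2.3 (Connectivity).** Any two agents are joined by a path in $\mathcal G$.

An *instance* is a family $(f_i)$ satisfying Assumptions 2.1 and 2.2. Assumption 2.3 is in force throughout.

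**Definition 2.1.** A point $x$ is an *$\varepsilon$-second-order stationary point* ($\varepsilon$-SOSP) if
$$\|\nabla f(x)\|\le\varepsilon\qquad\text{and}\qquad\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\varepsilon}.$$
It is *second-order stationary* if this holds with $\varepsilon=0$.

This is the usual definition [20], [8]. We write
$$\gamma=\sqrt{\rho\varepsilon},\qquad\kappa=\frac L\gamma,\qquad\nu=\frac{\Delta\rho^2}{\gamma^3},\qquad T=\nu\sqrt\kappa=\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}.$$
Both $\nu$ and $\kappa$ tend to infinity as $\varepsilon\to0$, and $\nu\kappa=L\Delta/\varepsilon^2$.

### B. Algorithm Model and Supporting Results

A *call* to the oracle of a function $\varphi$ at a point $x$, with a direction $w$, returns $\varphi(x)$, $\nabla\varphi(x)$ and $\nabla^2\varphi(x)w$ exactly.

**Definition 2.2.** An *$(R,Q)$-algorithm* runs for at most $R$ rounds. In each round, every agent makes any number of adaptive calls to its own oracle and then sends arbitrary messages to its neighbors. The total number of calls, over all agents and rounds, is at most $Q$. The agents know the graph and the parameters, may share randomness, and may use any measurable rules. The algorithm *finds* a point if some agent calls its oracle there.

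An algorithm with a designated output fits this definition after one more round and one more call. The first $R$ iterations of (2) form an $(R,mR)$-algorithm. The same is true when noise is added to the updates.

The next lemma confines an algorithm to a linear span. It is a version, for general functions, of the rotation argument used for matrix-vector queries in [18], [19].

**Lemma 2.1.** *Let $\varphi_0,\varphi_1:\mathbb R^n\to\mathbb R$ be $C^2$. Suppose a deterministic procedure makes at most $Q$ successive adaptive calls $(x_t,w_t)$ to the oracles of $x\mapsto\varphi_{\iota_t}(Ox)$, choosing $\iota_t\in\{0,1\}$ as well. Then a Haar-distributed orthogonal matrix $O$ can be coupled with mutually independent standard Gaussian vectors $g_1,\dots,g_{2Q}\in\mathbb R^n$ so that, almost surely, for every $t$,*
$$Ox_t,\ Ow_t\in\operatorname{span}\big\{g_1,\dots,g_{2Q},\ \nabla\varphi_{\iota_s}(Ox_s),\ \nabla^2\varphi_{\iota_s}(Ox_s)Ow_s\ :\ s<t\big\}.$$

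We also use a standard estimate.

**Lemma 2.2 ([21, Theorem II.13]).** *Let $A$ be a real $M\times p$ matrix with independent standard Gaussian entries, where $p\le M$. For $t\ge0$, its smallest singular value is at least $\sqrt M-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$.*

## III. Main Results

### A. Properties of the Twist Matrix

For integers $D,M\ge1$, let $d=1+2M(2D+1)$ and identify $\mathbb R^d$ with $\mathbb R\oplus(\mathbb C^M)^{2D+1}$. Write its elements as $y=(y_*,y_{-D},\dots,y_D)$. Define
$$Uy=(y_*,z_{-D}y_{-D},\dots,z_Dy_D),\qquad z_u=-e^{\mathrm i\pi u/(2D)}.$$
The matrix $U$ is orthogonal and fixes $v=(1,0,\dots,0)$. Since $\operatorname{Re}z_u\le0$,
$$\|y-Uy\|\ge\|y-\langle v,y\rangle v\|.\tag{3}$$
Low powers of $U$ cannot extract $v$ from random vectors, even through arbitrary linear combinations.

**Lemma 3.1.** *Let $\mathcal Y$ be the span of $p$ independent standard Gaussian vectors in $\mathbb R^d$, and let $\mathcal K=\sum_{|q|\le D}U^q\mathcal Y$. If $M\ge6400\cdot900^Dp$, then with probability at least $9/10$,*
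$$|\langle v,y\rangle|\le\tfrac14\|y\|\qquad\text{for all }y\in\mathcal K.\tag{4}$$

### B. Complexity of Second-Order Stationarity

**Theorem 3.1.** *There are constants $c_1\in(0,1)$ and $C_1\ge2$ with the following property. Let $\mathcal V_0,\mathcal V_1$ be nonempty sets of agents at distance $\tau\ge1$. Suppose that $Q\ge1$ and*
$$\nu,\kappa\ge C_1,\qquad n/Q\ge(\nu\kappa)^4,\qquad R\le c_1\,\tau\,T\log(n/Q).$$
*Then for every randomized $(R,Q)$-algorithm there is an instance on which it finds an $\varepsilon$-SOSP with probability at most $1/10$.*

*The instance is $C^\infty$, and every second-order stationary point of $f$ is a global minimizer. It satisfies $L_i\le L/m_0$ and $\rho_i\le\rho/m_0$, where $m_0=\min\{|\mathcal V_0|,|\mathcal V_1|\}$.*

Taking two agents at maximal distance gives $\tau=\operatorname{diam}(\mathcal G)$.

The upper bound combines a negative-curvature search with regularized steps, in the spirit of [10], [11]. It starts each search from a block of random vectors, which gives the correct dependence on the oracle budget.

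**Theorem 3.2.** *There is a constant $C_2$ with the following property. Let $\nu,\kappa\ge2$, let $1\le b\le n$ be an integer, and put $B=C_2T\log(\nu\kappa n/b)$. There is an algorithm that, on every instance, gives all agents the same $\varepsilon$-SOSP with probability at least $9/10$. It uses only gradients and makes at most $mbB$ calls. If $m\ge2$, it takes at most $3\operatorname{diam}(\mathcal G)B$ rounds, with messages of at most $b$ vectors.*

Below, *complexity* refers to algorithms that find an $\varepsilon$-SOSP with probability at least $9/10$ on every instance. The letter $C$ denotes a sufficiently large constant.

**Corollary 3.1 (Networks).** *Let $m\ge2$ and $\nu,\kappa\ge C$. If*
$$CmT\log(n/Q)\le Q\le n/(m\nu\kappa)^4,$$
*then the round complexity with at most $Q$ calls is*
$$\Theta\!\left(\operatorname{diam}(\mathcal G)\,\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}\,\log\frac nQ\right).$$

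**Corollary 3.2 (One agent).** *Let $m=1$, $\nu,\kappa\ge C$ and $n\ge(\nu\kappa)^8$. With or without Hessian-vector products, the query complexity is*
$$\Theta\!\left(\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}\,\log n\right).$$

**Remark 1.** For $\nu,\kappa\ge C$, the method of [7] finds a point with $\|\nabla f\|\le\varepsilon$ using $O(T)$ gradients of $f$. Summing gradients along a spanning tree implements it in $O(\operatorname{diam}(\mathcal G)T)$ rounds. In the settings of the two corollaries, the second-order condition therefore multiplies the whole cost by a factor of order at least $\log(n/Q)$ and $\log n$, respectively.

The last corollary returns to the setting of [2], where no Hessian Lipschitz constant is prescribed. The logarithm is needed even to exclude negative curvature comparable to $L$.

**Corollary 3.3 (EXTRA).** *There is a constant $c>0$ with the following property. Let $m\ge2$, $L\Delta/\varepsilon^2\ge C_1^2$ and $n\ge(mL\Delta/\varepsilon^2)^8$. Fix the mixing matrices, the step-size, the law of the initial points and any rule for adding noise to (2). Then there are $C^\infty$ functions satisfying Assumption 2.2 and $\sum_iL_i\le L$ for which, with probability at least $9/10$, no iterate $x_i^k$ with*
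$$k+1\le c\operatorname{diam}(\mathcal G)\,\frac{L\Delta}{\varepsilon^2}\log n$$
*satisfies both $\|\nabla f(x_i^k)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(x_i^k))\ge-L/C_1$.*

## IV. Proofs

### A. Proof of Lemma 2.1

Draw $g_1,\dots,g_{2Q}$ in advance. We build $O$ while the procedure runs, by maintaining an isometry from a subspace $\mathcal D$ onto a subspace $\mathcal R$. Both are initially zero. There are two kinds of extension.

- To define $Ox$ for $x\notin\mathcal D$, take the normalized component of $x$ orthogonal to $\mathcal D$. Map it to the normalized component orthogonal to $\mathcal R$ of the next unused $g_j$. Given the past, this image is uniform on the unit sphere of $\mathcal R^\perp$.
- To define $O^\top y$ for $y\notin\mathcal R$, take the normalized component of $y$ orthogonal to $\mathcal R$. Choose its preimage uniformly on the unit sphere of $\mathcal D^\perp$, using separate randomness.

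At call $t$, first define $Ox_t$ and $Ow_t$. Then define the preimages of $\nabla\varphi_{\iota_t}(Ox_t)$ and $\nabla^2\varphi_{\iota_t}(Ox_t)Ow_t$. These preimages and the value $\varphi_{\iota_t}(Ox_t)$ form the reply. The space $\mathcal R$ grows only by Gaussian vectors and by these derivative vectors, which gives the claimed inclusion.

After the last call, complete $O$ by a uniformly distributed isometry from $\mathcal D^\perp$ to $\mathcal R^\perp$. All replies are correct for the completed matrix.

It remains to identify the law of $O$. Completing before any extension would give Haar measure. A uniform isometry can be sampled by first choosing the image, or the preimage, of a prescribed unit vector uniformly, and then choosing a uniform isometry between the remaining complements. At each extension, the prescribed vector is determined by the past. Hence no extension changes the law of the completed matrix, and there are at most $4Q$ extensions. ∎

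### B. Proof of Lemma 3.1

Let $a_*\in\mathbb R^p$ collect the first coordinates of the Gaussian vectors. Let the columns of $A_u\in\mathbb C^{M\times p}$ be their components with index $u$. By Markov's inequality, $\|a_*\|\le10\sqrt p$ with probability at least $0.99$.

For $w\in\mathbb C^p$, the real part of $A_uw$ is the real Gaussian matrix $[\operatorname{Re}A_u,\,-\operatorname{Im}A_u]$ applied to $(\operatorname{Re}w,\operatorname{Im}w)$. Since $\sqrt{2p}\le\sqrt M/4$, Lemma 2.2 gives
$$\|A_uw\|\ge\tfrac12\sqrt M\,\|w\|\qquad\text{for all }u\text{ and }w,\tag{5}$$
except with probability at most $(2D+1)e^{-M/32}<0.01$. Assume that both events hold.

Each $y\in\mathcal K$ is described by a Laurent polynomial $P(z)=\sum_{|q|\le D}c_qz^q$, with $c_q\in\mathbb R^p$, through
$$y_*=a_*^\top P(1),\qquad y_u=A_uP(z_u).$$
We interpolate $z^DP(z)$, which has degree at most $2D$, at the $2D+1$ nodes $z_u$. These satisfy $|1-z_u|\le2$ and
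$$|z_u-z_{u'}|=2\sin\frac{\pi|u-u'|}{4D}\ge\frac{|u-u'|}D.$$
The absolute values at $1$ of the Lagrange basis polynomials therefore sum to at most
$$\sum_{u=-D}^D\frac{(2D)^{2D}}{(D+u)!\,(D-u)!}=\frac{(2D)^{2D}4^D}{(2D)!}\le(4e^2)^D\le30^D.$$
Together with (5), this gives
$$|y_*|\le10\sqrt p\cdot30^D\max_u\|P(z_u)\|\le20\cdot30^D\sqrt{p/M}\,\|y\|\le\tfrac14\|y\|.\qquad∎$$

### C. Proof of Theorem 3.1

We first construct a function with $N$ stages. Lemma 4.1 shows that an approximate second-order stationary point must have completed every stage. Lemma 4.2 shows that the stages can only be completed slowly and in order. We then distribute the function over the network.

**One stage.** Let $r\ge2$ be even and let $\ell=3r-1$. A stage has the variable $X=(x_1,\dots,x_\ell)\in(\mathbb R^d)^\ell$. We call the indices $1,\dots,\ell$ *sites*. Define
$$E_\iota(X)=\ell^2\sum_{\substack{1\le i<\ell\\ i\equiv\iota\ (\mathrm{mod}\ 2)}}\|x_{i+1}-x_i\|^2\quad(\iota=0,1),\qquad E=E_0+E_1,$$
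$$a_-(X)=\frac{\sqrt\ell}r\sum_{i=1}^rx_i,\qquad a_+(X)=\frac{\sqrt\ell}r\sum_{i=2r}^{\ell}x_i,\qquad J(X)=\|a_+(X)-Ua_-(X)\|^2.$$
The form $E$ describes a stiff path. The form $J$ closes it into a cycle through the twist $U$. By the Cauchy–Schwarz inequality,
$$E(X)\le4\ell^2\|X\|^2,\qquad J(X)\le6\|X\|^2.$$
The bound on $J$ does not depend on $\ell$. This is what allows us to switch $J$ on and off with a bounded third derivative.

Let $\mathbf e=\ell^{-1/2}(v,\dots,v)$, $s(X)=\langle\mathbf e,X\rangle$ and $X^\perp=X-s(X)\mathbf e$. The positive semidefinite form $E+J$ vanishes at $\mathbf e$, so it depends only on $X^\perp$. We claim that
$$\|X^\perp\|^2\le5\,(E+J)(X).\tag{6}$$
Indeed, $\sqrt\ell\,\|x_i-x_{i'}\|\le\sqrt E$ for all sites $i,i'$. Averaging gives
$$\|a_+-a_-\|\le\sqrt E,\qquad\|X-\ell^{-1/2}(a_-,\dots,a_-)\|\le\sqrt E.$$
By (3), the distance from $a_-$ to $\mathbb Rv$ is at most $\|a_--Ua_-\|\le\sqrt E+\sqrt J$. Thus $\|X^\perp\|\le2\sqrt E+\sqrt J$, which implies (6).

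**The chain.** Fix smooth functions $\chi,\Gamma:\mathbb R\to[0,1]$ such that:

- $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$;
- $\Gamma$ is nondecreasing, $\Gamma=0$ on $(-\infty,\frac14]$ and $\Gamma=1$ on $[\frac12,\infty)$.

Define the gate $G$ and the gated term $\Psi$ by
$$G(X)=\chi(\|X\|^2)\,\Gamma(s(X)^2),\qquad\Psi(X)=10\,\chi(\|X\|^2)J(X)-180.$$
Then $0\le G\le1$ and $-180\le\Psi\le0$. The derivatives of $G$ and $\Psi$ up to order three are bounded in operator norm by absolute constants. Choose an absolute constant $C_0\ge\sup\|\nabla\Psi\|+180\sup\|\nabla G\|$. Fix a smooth convex function $Z$ with $Z(t)=-t$ for $t\le1$ and $Z'(t)=C_0+1$ for $t\ge2$.

Suppose $n\ge N\ell d$. Write a point of $\mathbb R^n$ as $\mathbf X=(X_1,\dots,X_N,\xi)$, where $\xi$ holds the unused coordinates. With the convention $G(X_0)=1$, set
$$h(\mathbf X)=\|\xi\|^2+\sum_{j=1}^N\Big[10E(X_j)+Z(\|X_j\|^2)+G(X_{j-1})\Psi(X_j)\Big].\tag{7}$$
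We split this function as
$$h(\mathbf X)=\|\mathbf X\|^2+h_0(\mathbf X)+h_1(\mathbf X),\qquad h_1(\mathbf X)=10\sum_jE_1(X_j).$$

**Lemma 4.1.** *There is an absolute constant $C_*\ge200$ such that the following hold.*

1. *The functions $h_0,h_1$ are $C^\infty$ and bounded below, with $(C_*\ell^2/3)$-Lipschitz gradients. The Hessian of $h_0$ is $C_*$-Lipschitz, and that of $h_1$ is constant. Also, $h(0)-\inf h\le C_*N$.*
2. *If $\|\nabla h(\mathbf X)\|\le\frac12$ and $\lambda_{\min}(\nabla^2h(\mathbf X))\ge-1$, then $\|X_j\|^2<2$ and $s(X_j)^2\ge\frac12$ for all $j$.*
3. *Every second-order stationary point of $h$ is a global minimizer.*

*Proof.* 1) The function $Z(t)-t$ is bounded below on $[0,\infty)$, so $h_0$ is bounded below. Clearly $h_1\ge0$. Since $Z\ge-2$ and $h(0)\le0$, the gap is at most $182N$.

For $q=2,3$, the $q$-th derivative of $Z(\|X_j\|^2)+G(X_{j-1})\Psi(X_j)$ in a direction $\mathbf Y$ is bounded by a constant times $(\|Y_{j-1}\|+\|Y_j\|)^q$, where $Y_0=0$. The sum over $j$ is $O(\|\mathbf Y\|^q)$. The remaining terms are quadratic forms of norm $O(\ell^2)$. Polarization gives the Lipschitz bounds.

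2) If $\|X_j\|^2\ge2$, the derivative of $h$ in block $j$ along $X_j/\|X_j\|$ is at least $2(C_0+1)\|X_j\|-C_0>1$. Hence $\|X_j\|^2<2$ for all $j$.

We proceed by induction on $j$, assuming $G(X_{j-1})=1$. Near the given point, and up to an additive constant, $h$ as a function of $X=X_j$ alone equals
$$10(E+J)(X)+Z(\|X\|^2)-\mu\,\Gamma(s(X)^2).\tag{8}$$
Here $\mu=-\Psi(X_{j+1})\ge0$ if $j<N$, and $\mu=0$ if $j=N$. By (6) and $Z'\ge-1$, the derivative of (8) along $X^\perp$ is
$$20(E+J)(X)+2Z'(\|X\|^2)\|X^\perp\|^2\ge2\|X^\perp\|^2.$$
Therefore
$$\|X_j^\perp\|\le\tfrac12\|\nabla h(\mathbf X)\|\le\tfrac14.\tag{9}$$

Suppose that $s=s(X_j)$ satisfies $s^2<\frac12$. Then $\|X_j\|^2<1$, and the derivative of (8) along $\mathbf e$ is $-2s(1+\mu\Gamma'(s^2))$. The gradient bound forces $|s|\le\frac14$. So $\Gamma$ vanishes near $s^2$, and the second derivative along $\mathbf e$ equals $-2$. This contradicts the Hessian bound. Hence $s^2\ge\frac12$ and $G(X_j)=1$, which completes the induction.

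3) At a second-order stationary point, $\xi=0$, all gates equal $1$, and $X_j^\perp=0$ by (9). Since $\Gamma'=0$ on $[\frac12,\infty)$, differentiating (8) along $\mathbf e$ gives $Z'(\|X_j\|^2)=0$. Every term of (7) then takes its least possible value. ∎

**Lemma 4.2.** *Let $D\ge3$, and let $\mathcal Y\subseteq\mathbb R^d$ be a subspace for which $\mathcal K=\sum_{|q|\le D}U^q\mathcal Y$ satisfies (4). Put $K=(D-2)r$. There are subspaces $\mathcal W_0\subseteq\dots\subseteq\mathcal W_{NK-1}$ of $\mathbb R^n$ such that:*

1. *$\mathcal W_0$ contains every point whose blocks $X_j$ all lie in $\mathcal Y^\ell$.*
2. *If $\iota\equiv t\pmod 2$ and $\mathbf X,\mathbf Y\in\mathcal W_t$, then $\nabla h_\iota(\mathbf X)$ and $\nabla^2h_\iota(\mathbf X)\mathbf Y$ lie in $\mathcal W_t$.*
3. *Every $\mathbf X\in\mathcal W_{NK-1}$ satisfies $|s(X_N)|\le\frac14\|X_N\|$.*

*Proof.* We unroll the cycle. For $q\in\mathbb Z$ and a site $i$, let $\mathcal Y_{q,i}$ be the space of stage variables supported at site $i$ with value in $U^{-q}\mathcal Y$. Give the pair $(q,i)$ the height
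$$\operatorname{ht}(q,i)=qr+\min\{\max\{i-r,0\},r\}.$$
The gradients of $E_0$, $E_1$ and $J$ are linear maps. We track how they change heights.

The gradient of $\|x_{i+1}-x_i\|^2$ preserves $\mathcal Y_{q,i}+\mathcal Y_{q,i+1}$. The two heights involved are equal unless $r\le i<2r$. In that case they are consecutive, and the lower one has the parity of $i$ because $r$ is even. Thus $\nabla E_0$ links distinct heights only in pairs $\{2u,2u+1\}$, and $\nabla E_1$ only in pairs $\{2u-1,2u\}$.

The gradient of $J$ is a multiple of $a_--U^{-1}a_+$ at each of the first $r$ sites. It is a multiple of $a_+-Ua_-$ at each of the last $r$ sites, and it vanishes elsewhere. So it links the pairs $(q,i)$ with $i\le r$ only to each other and to the pairs $(q-1,i')$ with $i'\ge2r$, and conversely. All these pairs have height $qr$. Thus $\nabla J$ preserves height.

For $t\ge0$, define
$$\mathcal S_t=\sum_{-t\le\operatorname{ht}(q,i)\le t+1}\mathcal Y_{q,i}.$$
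For even $t$, this space is invariant under $\nabla E_0$ and $\nabla J$. For odd $t$, it is invariant under $\nabla E_1$. Since $qr\le\operatorname{ht}(q,i)\le(q+1)r$,
$$\mathcal Y^\ell\subseteq\mathcal S_t\subseteq\mathcal K^\ell\qquad\text{for }r\le t<r+K.\tag{10}$$

By (4), every $X\in\mathcal K^\ell$ satisfies $|s(X)|\le\frac14\|X\|$. So either $\|X\|^2>3$ or $s(X)^2\le\frac3{16}<\frac14$. In both cases,
$$G\text{ vanishes on a neighborhood of }X.\tag{11}$$

Now write $t=(j-1)K+u$ with $1\le j\le N$ and $0\le u<K$. Define
$$\mathcal W_t=\{\mathbf X:\ X_j\in\mathcal S_{r+u},\ \ X_{j'}\in\mathcal Y^\ell\text{ for all }j'>j\}.$$
The earlier blocks and $\xi$ are unrestricted. By (10), these spaces increase with $t$ and satisfy 1) and 3).

To prove 2), take $\mathbf X\in\mathcal W_t$. The index $r+u$ has the parity of $t$, and $\mathcal Y^\ell$ is invariant under $\nabla E_0$ and $\nabla E_1$. This gives $\nabla h_1(\mathbf X)\in\mathcal W_t$ for odd $t$.

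Let $t$ be even. By (11), $G$ and $\nabla G$ vanish at $X_j,\dots,X_N$. Hence block $j$ of $\nabla h_0(\mathbf X)$ is a linear combination of $X_j$, $\nabla E_0(X_j)$ and $\nabla J(X_j)$. Each later block $j'$ is a linear combination of $X_{j'}$ and $\nabla E_0(X_{j'})$ alone. Thus $\nabla h_0(\mathbf X)\in\mathcal W_t$.

In both cases $\nabla h_\iota$ maps the subspace $\mathcal W_t$ into itself. Differentiating along $\mathbf Y\in\mathcal W_t$ gives the statement for the Hessian. ∎

**Proof of Theorem 3.1.**

*Step 1: parameters.* Put $\Lambda=\log(n/Q)$. Let $r$ be the largest even integer with $9C_*r^2\le\kappa$, and set
$$N=\lfloor\nu/C_*^3\rfloor,\qquad D=\lfloor\Lambda/20\rfloor,\qquad p=2QN\ell,\qquad M=6400\cdot900^Dp.$$
If $C_1$ is large, then $r\ge2$, $N\ge1$ and $D\ge4$. Moreover, $NK/2\ge c_1T\Lambda$ for an absolute constant $c_1\in(0,1)$.

We check that the construction fits in $\mathbb R^n$. We have $d\le5DM$ and $D\,900^D\le e^{8D}\le(n/Q)^{2/5}$. Also, $(N\ell)^2\le(\nu\kappa)^2\le(n/Q)^{1/2}$. Hence, for large $C_1$,
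$$N\ell d\le64000\,Q\,(N\ell)^2D\,900^D\le64000\,Q\,(n/Q)^{9/10}\le n.$$

*Step 2: the instance.* Let $\beta=C_*\gamma/\rho$. For an orthogonal matrix $O$, define
$$f_i(x)=\frac\gamma m\|x\|^2+\begin{cases}\dfrac{\gamma\beta^2}{|\mathcal V_\iota|}\,h_\iota(Ox/\beta),&i\in\mathcal V_\iota,\ \iota\in\{0,1\},\\[2mm]0,&\text{otherwise.}\end{cases}$$
Then $f(x)=\gamma\beta^2h(Ox/\beta)$. By Lemma 4.1, each $f_i$ is coercive, and
$$\sum_iL_i\le\gamma C_*\ell^2\le L,\qquad\sum_i\rho_i\le\frac{\gamma C_*}\beta=\rho,\qquad f(0)-\inf f\le\frac{C_*^3N\gamma^3}{\rho^2}\le\Delta.$$
The bounds on the individual constants and the statement about global minimizers follow from the same lemma.

We have $\nabla f=C_*\varepsilon\,O^\top\nabla h$ and $\nabla^2f=\gamma\,O^\top(\nabla^2h)O$. So if $x$ is an $\varepsilon$-SOSP, then $\mathbf X=Ox/\beta$ satisfies the hypotheses of Lemma 4.1(2). In particular,
$$|s(X_N)|>\tfrac12\|X_N\|.\tag{12}$$

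*Step 3: from rounds to phases.* Fix the random seed of the algorithm. Divide the rounds into epochs of $\tau$ rounds. Since $R\le\tau NK/2$ and $K$ is even, there are at most $NK/2$ epochs.

A reply obtained in $\mathcal V_0$ in some round can influence a call in $\mathcal V_1$ only $\tau$ or more rounds later, and conversely. Within one epoch, the calls of each set therefore do not depend on that epoch's replies to the other set. The replies to all remaining agents do not depend on $O$ and can be computed directly.

A single sequential procedure can thus reproduce the run in phases $0,\dots,NK-1$, two for each epoch. It makes the calls of $\mathcal V_0$ in the even phase and those of $\mathcal V_1$ in the odd phase. At the end of the last phase, it also calls the oracle of $\mathcal V_1$ at every point queried by the remaining agents, and ignores the replies. It makes at most $Q$ calls, and these cover every point that the algorithm finds.

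*Step 4: confinement.* All agents in $\mathcal V_\iota$ share the function $x\mapsto\varphi_\iota(Ox)$, where
$$\varphi_\iota(y)=\frac\gamma m\|y\|^2+\frac{\gamma\beta^2}{|\mathcal V_\iota|}h_\iota(y/\beta).$$
Apply Lemma 2.1. The vectors $g_1,\dots,g_{2Q}$ have $p=2QN\ell$ site components in total, and these are independent standard Gaussian vectors in $\mathbb R^d$. Let $\mathcal Y$ be their span. By Lemma 3.1, (4) holds with probability at least $9/10$.

On this event Lemma 4.2 applies, and every $g_j$ lies in $\mathcal W_0$. We claim that, for every call $(x,w)$ in phase $t$, the vectors
$$Ox,\qquad Ow,\qquad\nabla\varphi_\iota(Ox),\qquad\nabla^2\varphi_\iota(Ox)Ow$$
lie in $\mathcal W_t$. This follows by induction over the calls. Lemma 2.1 and the nesting of the spaces give the first two inclusions, and Lemma 4.2(2) gives the last two.

Thus $Ox/\beta\in\mathcal W_{NK-1}$ for every point $x$ that the algorithm finds. By Lemma 4.2(3), none of these points satisfies (12).

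For each seed, the algorithm therefore succeeds with probability at most $1/10$ over Haar-distributed $O$. By Fubini's theorem, there is a fixed $O$ for which it succeeds with probability at most $1/10$ over its seed. ∎

### D. Proof of Theorem 3.2

A *batch* is an evaluation of $\nabla f$ at up to $b$ points chosen by a root agent. The points travel down a shortest-path tree, and the local gradients are summed on the way back. This takes at most $mb$ calls and, for $m\ge2$, at most $3\operatorname{diam}(\mathcal G)$ rounds. It suffices to use at most $B$ batches.

Let $\eta=\gamma/3$, $\sigma=\eta/\rho$ and $\delta=1/(4000\nu)$. Start at $x=0$ and perform at most $\lfloor81\nu\rfloor+1$ iterations of the two steps below. Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. As long as $f(x)\le f(0)$,
$$\|g\|\le\sqrt{2L\Delta}=\varepsilon\sqrt{2\nu\kappa}.$$

Each product $Hw$ is replaced by $(\nabla f(x+\omega w)-g)/\omega$, whose error is at most $\rho\omega\|w\|^2/2$. These products are used only to evaluate fixed polynomials in $H$ on vectors of bounded norm, and $\|H\|\le L$. Choosing $\omega$ small in terms of the parameters therefore gives any prescribed accuracy without extra calls.

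*Step 1: curvature search.* Let the columns of $Y$ be an orthonormal basis of a uniformly random $b$-dimensional subspace. With $\mathsf T_t$ the Chebyshev polynomial of degree $t$, put
$$P(\lambda)=\mathsf T_t\!\left(\frac{L-\eta-2\lambda}{L+\eta}\right).$$
Then $|P|\le1$ on $[-\eta,L]$, and $P(\lambda)\ge\frac12(1+\sqrt{\eta/L})^t$ for $\lambda\le-2\eta$. Choose $t=O(\sqrt\kappa\log(\nu\kappa n/b))$ so that
$$P(\lambda)^2\ge\frac{3Ln}{\eta\delta^3b}\qquad\text{for }\lambda\le-2\eta.$$

Compute an approximation $\tilde Y$ of $P(H)Y$. Compute also a symmetric matrix $\tilde S$ within $L/4$ of both
$$S=Y^\top P(H)(H+\eta I)P(H)Y\qquad\text{and}\qquad\tilde Y^\top(H+\eta I)\tilde Y.$$
If $\lambda_{\min}(\tilde S)\le-L/2$, apply $\tilde Y$ to a corresponding eigenvector and normalize. This gives a unit vector $u$ with $u^\top Hu<-\eta$. Choose its sign so that $g^\top u\le0$, move to $x+\sigma u$, and end the iteration. The objective decreases by at least
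$$\frac{\eta\sigma^2}2-\frac{\rho\sigma^3}6=\frac{\eta^3}{3\rho^2}=\frac\Delta{81\nu}.\tag{13}$$

Suppose $\lambda_{\min}(H)\le-2\eta$, with unit eigenvector $w$. We show that the test then succeeds with probability at least $1-4\delta$. The variable $\|Y^\top w\|^2$ has the law of $\sum_{j\le b}\zeta_j^2/\sum_{j\le n}\zeta_j^2$, with independent standard Gaussians $\zeta_j$. The denominator exceeds $n/\delta$ with probability at most $\delta$. If the numerator is below $\delta^2b$, at least half of its terms are below $2\delta^2$. By Markov's inequality, this has probability at most $2\,\mathbb P[\zeta_1^2\le2\delta^2]\le3\delta$.

Outside these two events, $\|Y^\top w\|^2\ge\delta^3b/n$. Evaluating $S$ at the unit vector $Y^\top w/\|Y^\top w\|$ and expanding in eigenvectors of $H$ gives
$$\lambda_{\min}(S)\le-\eta\,P(\lambda_{\min}(H))^2\|Y^\top w\|^2+(L+\eta)\le-L.$$
Hence the test succeeds. By a union bound, with probability at least $1-82\nu\cdot4\delta\ge9/10$, every unsuccessful test occurs at a point where $H\succeq-2\eta I$. We work on this event.

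*Step 2: regularized Newton step.* If the test is unsuccessful, the matrix $A=H+4\eta I$ has its spectrum in $[2\eta,L+4\eta]$. Chebyshev iteration then finds, with $O(\sqrt\kappa\log(\nu\kappa))$ products, a vector $y$ such that
$$\|Ay+g\|\le\eta\sigma=\varepsilon/9.$$

If $\|y\|\le\sigma$, stop and return $x+y$. This point is an $\varepsilon$-SOSP, because
$$\|\nabla f(x+y)\|\le\eta\sigma+4\eta\sigma+\tfrac12\rho\sigma^2<\varepsilon,\qquad\nabla^2f(x+y)\succeq-3\eta I=-\gamma I.$$

Otherwise, move to $x+\theta y$ with $\theta=\sigma/\|y\|<1$. Since $A\succeq0$,
$$f(x+\theta y)-f(x)\le-\Big(\theta-\frac{\theta^2}2\Big)y^\top Ay+\eta\sigma^2-2\eta\sigma^2+\frac{\rho\sigma^3}6\le-\frac{5\eta^3}{6\rho^2}.$$

Every iteration that does not stop therefore decreases $f$ by at least the amount in (13). There are at most $81\nu$ such iterations, so the method stops within the allowed number. Each iteration uses $O(\sqrt\kappa\log(\nu\kappa n/b))$ batches. One final batch delivers the returned point to all agents. ∎

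### E. Proofs of the Corollaries

*Corollary 3.1.* The lower bound is Theorem 3.1 with two agents at maximal distance. For the upper bound, let $\Lambda=\log(n/Q)$ and
$$b=\Big\lfloor\frac Q{5C_2mT\Lambda}\Big\rfloor.$$
For large $C$, we have $1\le b\le n$. Since $T\le\nu\kappa$ and $\Lambda\ge4\log(m\nu\kappa)$,
$$\log(\nu\kappa n/b)\le\Lambda+\log(\nu\kappa)+\log(10C_2mT\Lambda)\le5\Lambda.$$
Theorem 3.2 then uses at most $Q$ calls and at most $15C_2\operatorname{diam}(\mathcal G)T\Lambda$ rounds. ∎

*Corollary 3.2.* The upper bound is Theorem 3.2 with $b=1$. For the lower bound, suppose a single-agent method makes $Q'\le\frac14c_1T\log n$ calls. Two adjacent agents can run it on $f_1+f_2$ with $2Q'$ rounds and $2Q'$ calls.

Put $Q=\lfloor\sqrt n\rfloor$. Since $T\le n^{1/8}$ and $\log n\le2n^{1/4}$, we have $2Q'\le Q$. Also, $n/Q\ge(\nu\kappa)^4$ and $2Q'\le c_1T\log(n/Q)$. Theorem 3.1 gives an instance on which the method succeeds with probability at most $1/10$. The sum $f_1+f_2$ is a valid single-agent instance. ∎

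*Corollary 3.3.* Choose $\rho=L^2/(C_1^2\varepsilon)$. Then
$$\gamma=L/C_1,\qquad\kappa=C_1,\qquad\nu=\frac{L\Delta}{C_1\varepsilon^2}\ge C_1.$$
Let $Q=\lfloor\sqrt n\rfloor$ and $c=c_1/(4\sqrt{C_1})$, and let $R$ be the integer part of the stated bound. Since $\operatorname{diam}(\mathcal G)\le m$,
$$mR\le c\,m^2\frac{L\Delta}{\varepsilon^2}\log n\le2c\sqrt n\le Q.$$
So the first $R$ iterations form an $(R,Q)$-algorithm that finds every $x_i^k$ with $k<R$. Finally, $n/Q\ge(\nu\kappa)^4$ and $R\le c_1\operatorname{diam}(\mathcal G)T\log(n/Q)$, so Theorem 3.1 applies. ∎

## V. Examples

Since the results are worst-case bounds, we illustrate them with two analytical examples.

**Dependence on the spectral gap.** Let $\mathcal G$ be a path with $m$ divisible by four, and let $W=I-\frac14\mathcal L$, where $\mathcal L$ is the graph Laplacian. The second largest eigenvalue of $W$ satisfies
$$1-\lambda_2(W)=\sin^2\frac\pi{2m}\ge\frac1{m^2}.$$
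Take the first and last quarters of the path as $\mathcal V_0$ and $\mathcal V_1$, so that $\tau>m/2$. Under its conditions on $\nu$, $\kappa$ and $n/Q$, Theorem 3.1 gives a lower bound of
$$\Omega\!\left(\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}\sqrt{1-\lambda_2(W)}}\,\log\frac nQ\right)$$
rounds. Here $L_i\le4L/m$ and $\rho_i\le4\rho/m$, so the difficulty does not come from unbalanced local functions.

**The role of the oracle budget.** With $n$ Hessian-vector products, an agent learns its entire Hessian at a point. If the agents sum these matrices along a tree, the cubic-regularized Newton method [20] finds an $\varepsilon$-SOSP in $O(\operatorname{diam}(\mathcal G)\nu)$ rounds with $O(mn\nu)$ calls, for $\nu\ge1$. Both $\sqrt\kappa$ and the logarithm disappear. Some restriction on $Q$ relative to $n$ is therefore necessary in Theorem 3.1. On the other hand, for fixed problem parameters and large $n$, Corollary 3.1 shows that a budget of $n^{0.99}$ calls saves at most a constant factor in rounds over a budget of $n^{0.01}$.

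## VI. Conclusions

For small $\varepsilon$, exact oracles and polynomially large $n/Q$, finding an $\varepsilon$-second-order stationary point over a network takes order $\operatorname{diam}(\mathcal G)\,\varepsilon^{-7/4}\log(n/Q)$ rounds, provided the budget $Q$ suffices to run the matching method. The logarithm multiplies the whole complexity, for **EXTRA** and for every other method in the model, and it remains for a single agent. We have not optimized the constants or the powers in the dimension conditions. The results do not cover the range where $Q$ is close to $n$, and they do not give tight bounds when the gradient and curvature tolerances are chosen independently.
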